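# Mini-batch noise in mean-field Langevin dynamics: Coherent variance, sharp rates for SVRG, and extrapolated anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

When the mean-field Langevin dynamics (MFLD) is run with stochastic gradients, one mini-batch moves all the particles. Existing guarantees measure the resulting error by the variance of the gradient estimator. We show that, to leading order, the particles respond only to the *coherent noise*: the conditional mean of the gradient error given the mini-batch and a particle's current position. For SVRG this is much smaller than the gradient error itself. For smooth two-layer networks with $n$ examples, we prove that SVRG-MFLD reaches excess objective $\epsilon$ with $\tilde O(n+n^{2/3}\epsilon^{-1/3}+\epsilon^{-1/2})$ gradient evaluations per particle, uniformly in the number of particles. The previous bound had leading term $n^{1/3}\epsilon^{-1}$. We prove a matching lower bound over all step sizes, batch sizes and epoch lengths. We also show that extrapolating from $p$ anchors cancels more of the coherent noise. For the network's predictions, this lowers the middle term to $n(n\epsilon)^{-1/(2p+1)}$.

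## 1 Introduction

We study the noisy particle descent

$$X^i_{k+1}=X^i_k-\eta v^i_k+\sqrt{2\lambda\eta}\,\xi^i_k,\qquad i=1,\dots,N. \tag{1}$$

Here the $\xi_k^i$ are independent standard Gaussians in $\mathbb R^d$, $\mu_k$ is the empirical measure of the particles, and $v_k^i$ is a mini-batch estimate of $\nabla\frac{\delta F(\mu_k)}{\delta\mu}(X_k^i)$. When $F$ is the regularized risk of a two-layer network, (1) trains a network of width $N$. Its limit, MFLD, minimizes $F+\lambda\,\mathrm{Ent}$ at a rate set by a log-Sobolev constant $\alpha$ (Nitanda et al., 2022; Chizat, 2022).

**Stochastic gradients in MFLD.** Building on Chen et al. (2022), Suzuki, Wu and Nitanda (2023) bounded the error of (1) uniformly in time, for SGD and for SVRG (Johnson and Zhang, 2013). Later work removed $\alpha$ from the particle error for exact gradients (Nitanda et al., 2025), changed the sampler (Kook et al., 2024), or thinned the interaction (Z. Chen et al., 2026). To our knowledge, the bound of Suzuki et al. is still the best one for SVRG-MFLD.

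More is known for a single Langevin chain, with variance reduction (Chatterji et al., 2018; Kinoshita and Suzuki, 2022; Lu et al., 2025) and without it (Li and Wang, 2022; Das et al., 2023). The sharpest of these bounds gain by averaging over the mini-batches. A wide network does not perform this average, because its neurons share each mini-batch as a common noise (see Gess et al., 2024).

**Variance and coherence.** In optimization, the SVRG variance vanishes because the iterates settle. Langevin particles never settle. After time $t$, each is at distance about $\sqrt t$ from its anchor, so the variance is of order $t$. However, particles now at the same place came from anchors in all directions. Their gradient errors largely cancel, leaving a common part of size $t$ rather than $\sqrt t$. This suggests the following question.

> *Which part of the gradient noise does a cloud of particles feel, and is variance the right quantity to reduce?*

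| Method | Suzuki et al. (2023) | Upper bound (ours) | Lower bound (ours) |
|---|---|---|---|
| SGD-MFLD | $\alpha^{-1}E^{3/2}$ | $\alpha^{-1}E$ | $\epsilon^{-1}$ |
| SVRG-MFLD | $\alpha^{-1}n^{1/3}E$ | $\alpha^{-1}(n^{2/3}E^{1/3}+E^{1/2})$ | $n^{2/3}\epsilon^{-1/3}+\epsilon^{-1/2}$ |
| SVRG$_p$-MFLD* | – | $n(n\epsilon)^{-1/(2p+1)}+\epsilon^{-1/2}$ | – |

*Table 1. Gradient evaluations per particle for excess objective $\epsilon$, with $E=1/(\alpha\epsilon)\ge n$. We omit logarithms and polynomial factors in the other problem parameters. The lower bounds are for an instance with $\alpha=1$. The starred row is for prediction error $\sqrt\epsilon$, with $\alpha$ and the other problem parameters fixed.*

### 1.1 Our Contributions

- **Sharp rates.** With epoch length $m$ and batch size $B$, the stochastic gradient error of SVRG-MFLD is $\tilde O(\eta(m\eta)^2/(\alpha B))$. The particle error is $O(1/N)$ with no dependence on $\alpha$ (Theorem 1). The dependence on $\eta$, $m$ and $B$ is attained (Theorem 3).
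- **The coherent noise determines the prediction error.** For SGD and a general class of control variates, we identify the leading error as an explicit linear functional of the coherent noise. Its variance has a bound that does not involve $\alpha$ (Theorem 2).
- **A better estimator.** Polynomial extrapolation from $p$ anchors reduces the coherent noise to order $(m\eta)^p$ (Corollary 2), even though the particle paths are Brownian.

Hu et al. (2021) obtained the exponent $n^{2/3}$ for underdamped sampling of strongly log-concave targets. There the positions are differentiable in time, so the variance itself is of order $(m\eta)^2$. Our results require more derivatives than those of Suzuki et al., and we work with their two-layer network example.

## 2 Problem Setting

Let $h_j(x)$ be the output on the $j$-th example of a neuron with parameter $x\in\mathbb R^d$. Put $f_j(\mu)=\int h_j\,d\mu$. For $\lambda,\lambda_1\in(0,1]$, define

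$$F(\mu)=\frac1n\sum_{j=1}^n\ell_j(f_j(\mu))+\frac{\lambda_1}2\int|x|^2d\mu,\qquad \mathscr F=F+\lambda\,\mathrm{Ent},$$

where $\mathrm{Ent}(\mu)=\int\mu\log\mu$. Let $\mu^*$ be the minimizer of $\mathscr F$, and write $f_j^*=f_j(\mu^*)$.

A configuration $x\in\mathbb R^{D}$, with $D=Nd$, has empirical measure $\mu_x$. For a law $\rho$ on $\mathbb R^D$, set

$$\mathscr F^N(\rho)=N\,\mathbb E_\rho F(\mu_x)+\lambda\,\mathrm{Ent}(\rho).$$

Let $\omega=(I_k)_k$ be the sequence of mini-batches. They are independent, and each consists of $B$ uniform indices, drawn with or without replacement. Following Suzuki et al., we measure the error by

$$\Delta_k=\tfrac1N\,\mathbb E_\omega\,\mathscr F^N(\mathrm{Law}(X_k\mid\omega))-\mathscr F(\mu^*),\qquad X_k=(X_k^i)_{i=1}^N.$$

### 2.1 Gradient estimators

On $\mathbb R^D$, define

$$V_j(x)=N\ell_j(f_j(\mu_x)),\quad b(x)=-\lambda_1x-\frac1n\sum_j\nabla V_j(x),\quad g_k=\frac1n\sum_j\nabla V_j-\frac1B\sum_{j\in I_k}\nabla V_j .$$

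We consider updates of the form

$$X_{k+1}=X_k+\eta b(X_k)+\eta\zeta_k+\sqrt{2\lambda\eta}\,\xi_k,\qquad \zeta_k=\sum_{a=0}^kc_{k,a}\,g_k(X_a), \tag{2}$$

with deterministic weights satisfying $\sum_a|c_{k,a}|\le A$. The estimator is *anchored with memory $M$* if $\sum_ac_{k,a}=0$ and $c_{k,a}=0$ for $a<k-M$.

**(1) SGD-MFLD.** Here $\zeta_k=g_k(X_k)$.

**(2) SVRG-MFLD.** Here $\zeta_k=g_k(X_k)-g_k(X_{a(k)})$, where $a(k)=m\lfloor k/m\rfloor$. This is anchored with $M=m$ and $A=2$.

**(3) Extrapolated anchors: SVRG$_p$-MFLD.** With $u=(k-a(k))/m$, we propose

$$\zeta_k=g_k(X_k)-\sum_{i=0}^{p-1}\gamma_i\,g_k\big(X_{(a(k)-im)_+}\big),\qquad \gamma_i=\prod_{0\le i'<p,\ i'\ne i}\frac{u+i'}{i'-i}.$$

These are Lagrange weights, and $|\gamma_i|\le\binom p{i+1}$. The estimator is therefore anchored with $M=pm$ and $A=2^p$. The case $p=1$ is SVRG. Each particle stores $p$ anchors and their full gradients. It uses $(p+1)B$ gradient evaluations per step and $n$ more per epoch.

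## 3 Main Assumptions and Theoretical Tools

**Assumption 1.** The $h_j$ are smooth, and the $\ell_j$ are smooth and convex. For each $q$, a constant $L_q$ bounds the partial derivatives of orders $0,\dots,q$ of every $h_j$, and those of every $\ell_j$ on the range of $h_j$. The $X_0^i$ are i.i.d., with finite entropy and $\mathbb E\exp(|X_0^i|^2/R_0^2)\le2$.

This covers tanh neurons on bounded data, with the squared or logistic loss.

**Assumption 2.** The measure $\mu^*$ and the measures proportional to $\exp(-\frac1\lambda\frac{\delta F(\mu_x)}{\delta\mu})$ satisfy the log-Sobolev inequality (LSI) $\mathrm{KL}\le\frac1{2\alpha}\mathrm{FI}$ for some $\alpha\in(0,1]$. Here $\mathrm{FI}$ is the relative Fisher information.

This is Assumption 3 of Suzuki et al., whose Theorem 1 verifies it.

### 3.1 Defective log-Sobolev inequality

Let $\pi\propto\exp(-NF(\mu_x)/\lambda)$. Then $\lambda\nabla\log\pi=b$, and $\mathscr F^N(\rho)=\lambda\,\mathrm{KL}(\rho\|\pi)+\mathscr F^N(\pi)$.

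**Lemma 1** (Nitanda et al., 2025, Lemma 2). *Let $C_0=2L_2^3$ and $N\ge4C_0/\lambda$. For every $\rho$ with finite second moment,*

$$\lambda\,\mathrm{KL}(\rho\|\mu^{*\otimes N})\le\mathscr F^N(\rho)-N\mathscr F(\mu^*)\le C_0+\frac{2\lambda}{3\alpha}\mathrm{FI}(\rho\|\pi).$$

The cited result gives $C_0+\frac{\lambda}{2\alpha'}\mathrm{FI}$ under two conditions. Moving one particle must incur a Bregman divergence of $F$ at most $C_0/N^2$, which follows from Assumption 1. The one-particle conditionals of $\pi$ must satisfy an LSI with constant $\alpha'$. As in their Example 1, the Holley–Stroock principle gives $\alpha'\ge\alpha e^{-C_0/(\lambda N)}\ge3\alpha/4$.

### 3.2 Coherent noise

On $\mathbb R^d$, let $\mathcal L=\lambda\Delta-\nabla\frac{\delta F(\mu^*)}{\delta\mu}\cdot\nabla$. Its semigroup $P_s$ is reversible for $\mu^*$ and acts on vector fields componentwise. Write $\langle\cdot,\cdot\rangle_*$ and $\|\cdot\|_*$ for the inner product and norm of $L^2(\mu^*)$. At the optimum, the mini-batch error of one particle is

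$$g_k^*=\frac1n\sum_j\ell_j'(f_j^*)\nabla h_j-\frac1B\sum_{j\in I_k}\ell_j'(f_j^*)\nabla h_j .$$

**Definition 1.** The *coherent noise* at step $k$ is $\bar\zeta_k=\sum_ac_{k,a}P_{(k-a)\eta}\,g_k^*$. The *coherent variance* is $\mathbb E\|\bar\zeta_k\|_*^2$.

If $Y$ is the stationary $\mathcal L$-diffusion, reversibility gives

$$\bar\zeta_k(x)=\mathbb E\Big[\sum_ac_{k,a}\,g_k^*(Y_{a\eta})\ \Big|\ Y_{k\eta}=x,\ I_k\Big].$$

Thus $\bar\zeta_k$ is a Markovian projection in the sense of Gyöngy (1986), taken with the mini-batch held fixed.

## 4 Main Results: Convergence Analysis

We write $C$ for quantities bounded by a polynomial in $d,\lambda^{-1},\lambda_1^{-1},L_6,R_0,A$, and $c_0$ for absolute constants. Neither depends on $n$, $N$ or $\alpha$.

### 4.1 Convergence of the objective

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $N\ge4C_0/\lambda$ and $\eta\le1/C$. For SGD-MFLD, put $\theta=1$. For an anchored estimator, put $\theta=M\eta$ and assume $\theta\le1/(C\log(1/\eta))$. Then, for every $K$,*

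$$\Delta_K\le e^{-\lambda\alpha\eta K/3}\Delta_0+\frac{C_0}N+\frac{C\log^{c_0}(1/\eta)}{\alpha}\Big(\eta^2+\frac{\eta\theta^2}B\Big).$$

The proof is in Appendix B. We condition on all the mini-batches, including future ones, and make two changes of variables close to the identity. The first nearly removes the dependence on the anchors. It leaves a drift that corresponds to the coherent noise, and the second absorbs this drift.

These steps adapt classical averaging and the perturbed iterates of Mania et al. (2017). We combine them with the entropy method of Vempala and Wibisono (2019) and an implicit interpolation like that of Wibisono (2019). For a single chain with exact gradients, the order $\eta^2$ is known (Mou et al., 2022).

**Corollary 1.** *Let $E=1/(\alpha\epsilon)$, $B=1$ and $N\ge C_0\max(4/\lambda,3/\epsilon)$. Then SGD-MFLD reaches $\Delta_K\le\epsilon$ with $\tilde O(E/\alpha)$ gradient evaluations per particle. SVRG-MFLD with $m=n$ needs*

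$$\tilde O\big(\alpha^{-1}(n+n^{2/3}E^{1/3}+E^{1/2})\big).$$

*Proof.* Take $1/\eta=\tilde\Theta(E)$ in the first case and $1/\eta=\tilde\Theta(n+n^{2/3}E^{1/3}+E^{1/2})$ in the second. In both, take $K=\tilde\Theta(1/(\alpha\eta))$. ∎

### 4.2 The response to coherent noise

The linearization of MFLD at $\mu^*$ acts on test functions by

$$\mathcal A\psi=\mathcal L\psi-\frac1n\sum_j\ell_j''(f_j^*)\langle\nabla h_j,\nabla\psi\rangle_*\,h_j .$$

Fix a smooth function $\varphi$ that is bounded together with all its derivatives, and put $\varphi_s=e^{s\mathcal A}\varphi$. If $\varphi(x)$ is the output of neuron $x$ on a test input, then $\mu_K(\varphi)=\int\varphi\,d\mu_K$ is the network's prediction.

Below, $C'$ and $c'$ are positive constants that depend only on $\varphi,d,\lambda,\lambda_1,\alpha,A,(L_q)$ and the initial law.

**Theorem 2.** *Under the conditions of Theorem 1, define the sum of independent centered terms*

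$$S_K=\eta\sum_{k<K}\big\langle\nabla\varphi_{(K-1-k)\eta},\,\bar\zeta_k\big\rangle_* .$$

*Then*

$$\mathbb E\big|\mu_K(\varphi)-\mu^*(\varphi)-S_K\big|\le C'\big(\eta\log^{c_0}(1/\eta)+N^{-1/2}+e^{-c'\eta K}\big),$$

*and*

$$\mathbb ES_K^2\le\eta\,\Big(\frac{\mathrm{Var}_{\mu^*}(\varphi)}{2\lambda}+\eta\|\nabla\varphi\|_*^2\Big)\max_{k<K}\mathbb E\|\bar\zeta_k\|_*^2 .$$

Up to logarithms, the rest of the gradient noise therefore contributes only at the order of the time and space discretization errors. Since $s\mapsto P_sg_k^*$ is smooth, extrapolation can cancel the coherent part to high order.

**Corollary 2.** *Under the same conditions, SVRG$_p$-MFLD satisfies*

$$\mathbb E|\mu_K(\varphi)-\mu^*(\varphi)|\le C'\Big((m\eta)^p\sqrt{\eta/B}+\eta\log^{c_0}(1/\eta)+N^{-1/2}+e^{-c'\eta K}\Big).$$

*With $B=1$, $m=n$ and $N\asymp1/\epsilon$, prediction error $\sqrt\epsilon$ costs $\tilde O(n+n(n\epsilon)^{-1/(2p+1)}+\epsilon^{-1/2})$ gradient evaluations per particle.*

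Both results are proved in Appendix C. A criterion based on variance would reject this estimator. For $p=2$ and $a=a(k)\ge m$,

$$\zeta_k=[g_k(X_k)-g_k(X_a)]-u\,[g_k(X_a)-g_k(X_{a-m})].$$

To leading order the two brackets come from disjoint Brownian increments, so the second one adds variance.

### 4.3 A matching lower bound

Let $\Xi=1/B$ for sampling with replacement, and $\Xi=\frac{n-B}{B(n-1)}$ for sampling without replacement.

**Theorem 3.** *For every even $n$ there is an instance with $d=2$ and $\lambda=\lambda_1=\alpha=1$, satisfying Assumption 1 with absolute constants, for which the following holds. For all $N,K,B,m$ and $\eta\le1/4$,*

$$\Delta_K\ge c\,\big(e^{-3\eta K}+\eta^2+\Xi\,\eta\,\theta_0^2\big).$$

*Here $c>0$ is absolute, $\theta_0=1$ for SGD-MFLD, and $\theta_0=\min(1,(m-1)\eta)$ for SVRG-MFLD.*

*Consequently, for small $\epsilon$, SVRG-MFLD needs $\Omega(n+n^{2/3}\epsilon^{-1/3}+\epsilon^{-1/2})$ gradient evaluations per particle. SGD-MFLD with replacement needs $\Omega(1/\epsilon)$.*

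The proof is in Appendix D. For fixed $\alpha$, and up to logarithms, SVRG thus improves the worst-case cost of SGD exactly when $\epsilon\ll1/n$. These lower bounds concern the two algorithms only. Samplers with rejection steps can behave differently (F. Chen et al., 2026).

## 5 Conclusion

The leading effect of a shared mini-batch on MFLD is determined by the coherent noise. This gives the complexity of SVRG-MFLD in $n$ and $\epsilon$ up to logarithms, and leads to a faster extrapolated estimator. We proved the additional gain for $p\ge2$ only for predictions. Extending it to $\Delta_K$, and finding the optimal dependence on $\alpha$, remain open.

# Appendix

## A Auxiliary Lemmas

For a tensor $T$ with indices in $\{1,\dots,D\}$, let $|T|$ be its Euclidean norm. Let $[T]$ be the largest sum of absolute entries obtained by fixing one index and summing over all the others. For a vector, $[T]$ is the maximum norm. For a tensor field, $[T]$ also includes a supremum over space. For a random tensor, put $\|T\|=(\mathbb E|T|^2/D)^{1/2}$.

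**Lemma 2.**

1. *Contracting $T$ and $T'$ along one index gives a tensor of norm at most $[T][T']$. Taking a trace does not increase $[T]$. In both cases at least one index must remain free.*
2. *We have $|T|\le\sqrt D\,[T]$. If $T$ has order at least two, then $|\sum_{I,c}T_{I,c}Q_Iv_c|\le[T]\,|Q|\,|v|$. In particular, $[\cdot]$ bounds the operator norm of a matrix, and $[\nabla T]$ bounds the Euclidean Lipschitz constant of a tensor field.*
3. *We have $[\nabla^qV_j]\le C$ for $1\le q\le6$.*

*Proof.* For (1), fix a free index and first sum over the free indices of the factor that does not contain it. A trace only omits terms from these sums.

For (2), the Euclidean norm of each slice is at most its absolute sum. The second bound follows from Cauchy–Schwarz with weights $|T_{I,c}|$.

For (3), the chain rule gives a sum over partitions of the $q$ indices. A partition with $r$ blocks contributes at most $CN^{1-r}$, and contributes zero unless each block refers to a single particle. With one index fixed, there are at most $d^{q-1}N^{r-1}$ such terms. ∎

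Hence $b$ and $g_k$ are $C$-Lipschitz, and the coordinates of $b(x)+\lambda_1x$ and $\zeta_k$ are bounded by $C$. Unrolling (2), each coordinate of $X_k$ is a contracted initial value, plus a term bounded by $C$, plus a Gaussian of variance at most $2\lambda/\lambda_1$. The coordinates are therefore uniformly sub-Gaussian. It follows that

$$\|X_k-X_a\|\le C\sqrt{(k-a)\eta}\qquad\text{for }0\le(k-a)\eta\le1. \tag{3}$$

The same statements hold if some of the $\zeta_k$ are replaced by zero.

## B Proof of Theorem 1

In this section, $\lesssim$ hides a factor $C\log^{c_0}(1/\eta)$, and $\nabla\Phi$ denotes the Jacobian of a vector field $\Phi$. Put

$$\vartheta=\eta+\sqrt{\eta/B},\qquad\delta=\eta+\theta\sqrt{\eta/B}.$$

Then $\delta\le\vartheta$ and $(\theta+\eta)\vartheta\lesssim\delta$.

Set $\bar c=1$ and $M=0$ for SGD, and $\bar c=0$ for anchored estimators. Let $\tau=1/(C\log(1/\eta))$ be the threshold in the theorem, and put $J=\lfloor\tau/\eta\rfloor\ge\max(M,1)$. Fix $K$. We may set $c_{l,a}=0$ for $l\ge K$, since this does not change $X_K$.

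### B.1 Removing the anchors

Define

$$\Gamma_k=\eta\sum_{l\ge k}\sum_{a<k}c_{l,a}\,g_l .$$

At most $M$ values of $l$ contribute. Also $\Gamma_0=\Gamma_K=0$, and for SGD every $\Gamma_k$ vanishes. By the choice of $\tau$, we have $[\nabla\Gamma_k]\le1/8$, so $\mathrm{id}+\Gamma_k$ is invertible. Define $\hat X_k$ recursively by

$$\hat X_k+\Gamma_k(\hat X_k)=X_k+\eta\sum_{l\ge k}\sum_{a<k}c_{l,a}\,g_l(\hat X_a). \tag{4}$$

Then $\hat X_0=X_0$ and $\hat X_K=X_K$. For $k<K$, put $b_k=b+\bar c\,g_k$ and

$$e_k=b(X_k)-b(\hat X_k)+\sum_{a\le k}c_{k,a}\big(g_k(X_a)-g_k(\hat X_a)\big).$$

Subtract consecutive instances of (4), and use the identity $\Gamma_k+\eta\sum_{l\ge k}c_{l,k}g_l=\Gamma_{k+1}+\eta\bar c\,g_k$. This gives

$$(\mathrm{id}+\Gamma_{k+1})(\hat X_{k+1})=(\mathrm{id}+\Gamma_{k+1}+\eta b_k)(\hat X_k)+\eta e_k+\sqrt{2\lambda\eta}\,\xi_k. \tag{5}$$

Given $\omega$, the pair $(\hat X_k,e_k)$ is independent of $\xi_k$.

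To bound $e_k$, rewrite (4) as

$$\hat X_k-X_k=\eta\sum_{l\ge k}\sum_{a<k}c_{l,a}\big(g_l(\hat X_a)-g_l(\hat X_k)\big).$$

Replacing $\hat X$ by $X$ on the right costs at most $CM\eta\max_a\|\hat X_a-X_a\|$, and $CM\eta\le1/2$. After the replacement, the terms with different $l$ are orthogonal, because $X_a$ and $X_k$ are independent of $(I_l)_{l\ge k}$. By (3), their sum has norm at most $C\eta\sqrt M\sqrt{M\eta/B}$. Therefore

$$\|\hat X_k-X_k\|+\|e_k\|\lesssim\delta. \tag{6}$$

### B.2 Absorbing the coherent noise

We first truncate the weight decay. Fix a smooth function $\chi$, bounded together with its derivatives, that equals the identity on $[-1,1]$. Let $R=C\sqrt{\log(1/\eta)}$. Obtain $\tilde b$ from $b$ by replacing $\lambda_1x$ with $\lambda_1R\,\chi(x/R)$, applied coordinatewise. Define the linear operator

$$\mathcal D\Phi=(\nabla\Phi)^\top\tilde b+\lambda\nabla\operatorname{div}\Phi .$$

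By Lemma 2, $[\nabla^ig_l]\le C$ for $0\le i\le5$, and $[\nabla^i\mathcal Dg_l]\le CR$ for $0\le i\le3$.

For $0\le l<K$, set $J_l=\min(J,K-l)$ and $q_l=\bar c\,g_l+\mathcal D\Gamma_{l+1}$. Define

$$\Lambda_k=\eta\sum_{l<k}\Big(1-\frac{k-l}{J_l}\Big)_+q_l,\qquad r_k=\sum_{l:\ l\le k<l+J_l}\frac{q_l}{J_l}.$$

Then $\Lambda_0=\Lambda_K=0$ and $\Lambda_{k+1}-\Lambda_k=\eta(q_k-r_k)$.

Fix $k<K$, and abbreviate $\Gamma=\Gamma_{k+1}$ and $\Lambda=\Lambda_k$. Each of $\Gamma,\Lambda,r_k$ has the form $\sum_l\beta_lG_l$. The $\beta_l$ are deterministic, $G_l$ is $g_l$ or $\mathcal Dg_l$, and $k-J<l\le\min(k+M,K-1)$. In the anchored case, a given $g_l$ occurs in at most $M$ of the $q$'s, each time with coefficient at most $A\eta$ in absolute value. Together with $1/J_l\le1/J+1/(K-l)$, this gives the following bounds, up to $\lesssim$.

| Field | $\lvert\beta_l\rvert$ | $\sum\lvert\beta_l\rvert$ | $\sum\beta_l^2$ |
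|---|---|---|---|
| $\Gamma$ | $\eta$ | $\theta$ | $\eta\theta$ |
| $\Lambda$ | $\eta\theta$ | $\theta$ | $\eta\theta^2$ |
| $r_k$ | $\theta\big(\frac1J+\frac1{K-\min(l,k)}\big)$ | $\theta$ | $\theta^2\big(\eta+\frac1{K-k}\big)$ |

In particular, for every $\omega$,

$$[\nabla^i\Gamma]+[\nabla^i\Lambda]+[\nabla^ir_k]+[\nabla^iq_k]\lesssim\theta\qquad(0\le i\le3). \tag{7}$$

More precisely, the coefficients of $\Lambda$ have absolute sum at most $2A\tau$. So $[\nabla\Lambda]\le CR\tau\le1/8$, by the choice of $\tau$.

### B.3 Evaluation of the objective decrease

Let $S=\mathrm{id}+\Lambda$. For $u\in[0,\eta]$, let $T_u$ interpolate linearly between

$$T_0=(\mathrm{id}+\Gamma+\eta b_k)\circ S\qquad\text{and}\qquad T_\eta=(\mathrm{id}+\Gamma)\circ(\mathrm{id}+\Lambda_{k+1}).$$

Write $y=q_k-r_k$ and $\tilde y=y+\int_0^1\nabla\Gamma(S+v\eta y)\,y\,dv$. Then

$$T_u=\mathrm{id}+\Phi,\qquad\Phi=\Lambda+\Gamma\circ S+\eta\Psi_u,\qquad w:=\partial_uT_u=\tilde y-b_k\circ S,$$

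where $\Psi_u=(1-u/\eta)\,b_k\circ S+(u/\eta)\tilde y$.

The chain rule, Lemma 2 and (7) give $[\nabla\Psi_u]+[\nabla^2\Psi_u]\lesssim1$ and $|\Psi_u(z)|\lesssim\sqrt D+|z|$. Since $\eta\le1/C$, the matrix $H=\nabla\Phi$ satisfies

$$[H]\le\tfrac12,\qquad[H]+[\nabla H]\lesssim\theta+\eta. \tag{8}$$

Thus $T_u$ is a diffeomorphism with a $2$-Lipschitz inverse.

Let $W$ be a Brownian motion with $W_\eta=\sqrt\eta\,\xi_k$. Define

$$U_u=(\mathrm{id}+\Gamma+\eta b_k)(\hat X_k)+ue_k+\sqrt{2\lambda}\,W_u,\qquad Z_u=T_u^{-1}(U_u).$$

By (5), $Z$ runs from $(\mathrm{id}+\Lambda_k)^{-1}(\hat X_k)$ to $(\mathrm{id}+\Lambda_{k+1})^{-1}(\hat X_{k+1})$. These pieces join into a continuous path from $X_0$ to $X_K$.

Condition on $\omega$. Let $\rho_u$ and $\nu_u$ be the laws of $U_u$ and $Z_u$, and let $\pi_u=(T_u)_\#\pi$. By change of variables and (8),

$$\mathrm{KL}(\rho_u\|\pi_u)=\mathrm{KL}(\nu_u\|\pi),\qquad\mathrm{FI}(\rho_u\|\pi_u)\ge\tfrac49\,\mathrm{FI}(\nu_u\|\pi).$$

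The curves $\rho_u$ and $\pi_u$ solve continuity equations with velocities $\mathbb E[e_k\mid U_u]-\lambda\nabla\log\rho_u$ and $w\circ T_u^{-1}$. Hence

$$\frac d{du}\mathrm{KL}(\rho_u\|\pi_u)=-\lambda\,\mathrm{FI}(\rho_u\|\pi_u)+\mathbb E\Big[\nabla\log\frac{\rho_u}{\pi_u}(U_u)\cdot\mathcal R_u\ \Big|\ \omega\Big],$$

with the residual

$$\mathcal R_u=e_k-\lambda\nabla\log\pi_u(U_u)-w(Z_u).$$

This differentiation is valid because $U$ has square-integrable drift and starts with finite entropy and second moment (Föllmer, 1986). Moreover, the derivatives of $\log\pi_u$ grow polynomially and $U$ has all moments.

Put $\mathcal E_u=\mathscr F^N(\nu_u)-N\mathscr F(\mu^*)-C_0$. Young's inequality and Lemma 1 give

$$\frac{d\mathcal E_u}{du}\le-\frac{\lambda\alpha}3\,\mathcal E_u+\frac12\,\mathbb E\big[|\mathcal R_u|^2\mid\omega\big]. \tag{9}$$

### B.4 Size of the random fields

From now on, expectations include $\omega$. The point $Z_u$ depends on the mini-batches, so we compare it with a point that does not depend on the recent ones.

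Let $k_0=(k-J)_+$. Start $\bar X$ from $X_{k_0}$ at step $k_0$, and run (2) with $\zeta=0$ and the same Gaussians. Put $\bar Z=\bar X_k+\sqrt{2\lambda}\,W_u$. Both $\bar X_k$ and $\bar Z$ are independent of $(I_l)_{l\ge k_0}$.

The $\zeta_l$ are martingale differences with $\|\zeta_l\|^2\le C/B$. Gronwall's inequality over a time at most $\tau$ therefore gives $\|X_k-\bar X_k\|\le C\sqrt{\eta/B}$.

Let $\mathcal O$ be any of $\mathrm{id},\nabla,\mathcal D$. At a fixed point, the $\mathcal OG_l$ are independent centered batch averages with $\|\mathcal OG_l\|^2\lesssim1/B$. Their Lipschitz constants are $\lesssim1$. Hence, for any random point $Y$ and for $\bar Y\in\{\bar X_k,\bar Z\}$,

$$\Big\|\sum_l\beta_l\,\mathcal OG_l(Y)\Big\|\lesssim\Big(\frac1B\sum_l\beta_l^2\Big)^{1/2}+\|Y-\bar Y\|\sum_l|\beta_l|. \tag{10}$$

By (6), (10) and the table, both $\|U_u-\bar Z\|$ and $\|T_u(\bar Z)-\bar Z\|$ are $\lesssim\vartheta$. Consequently,

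$$\|Z_u-\bar Z\|\le2\,\|U_u-T_u(\bar Z)\|\lesssim\vartheta .$$

Now apply (10) with $Y=Z_u$. With all fields evaluated at $Z_u$ from here on,

$$\|\mathcal O\Gamma\|\lesssim\vartheta,\qquad\|\mathcal O\Lambda\|\lesssim\delta,\qquad\|r_k\|\lesssim\delta+\frac{\theta}{\sqrt{B(K-k)}}. \tag{11}$$

Since $H=\nabla\Lambda+\nabla\Gamma(S)(I+\nabla\Lambda)+\eta\nabla\Psi_u$, we also get $\|H\|\lesssim\vartheta$.

Finally, $\bar Z$ has sub-Gaussian coordinates, so the choice of $R$ gives $\|(b-\tilde b)(\bar Z)\|\le\eta$. As $b-\tilde b$ is $C$-Lipschitz, $\|b-\tilde b\|\lesssim\vartheta$ at $Z_u$.

### B.5 Evaluation of the residual

**The score.** Differentiating the identity $\pi_u(T_u(z))\det(I+H(z))=\pi(z)$ gives

$$-\lambda(\nabla\log\pi_u)\circ T_u=-b+(I+H)^{-\top}\Omega,\qquad\Omega=H^\top b+\lambda\nabla\log\det(I+H).$$

We compare $\Omega$ first with $\mathcal D\Phi$ and then with $\mathcal D\Gamma$. The $c$-th coordinate of $\Omega-\mathcal D\Phi$ is

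$$\big(H^\top(b-\tilde b)\big)_c-\lambda\operatorname{tr}\big((I+H)^{-1}H\,\partial_cH\big).$$

Lemma 2(2) and (8) give

$$\|\Omega-\mathcal D\Phi\|\lesssim(\theta+\eta)\big(\|b-\tilde b\|+\|H\|\big)\lesssim\delta .$$

Next, $\|\mathcal D\Lambda\|+\eta\|\mathcal D\Psi_u\|\lesssim\delta$. For the remaining part of $\Phi$, the chain rule gives

$$\mathcal D(\Gamma\circ S)=(I+\nabla\Lambda)^\top\Big[\nabla\Gamma(S)^\top\tilde b+\lambda(\nabla\operatorname{div}\Gamma)(S)\Big]+\lambda\nabla\operatorname{tr}\big(\nabla\Gamma(S)\,\nabla\Lambda\big).$$

The bracket differs from $\mathcal D\Gamma$ by $\lesssim|\Lambda|$. By Lemma 2(2) and (7), the last term is $\lesssim|\nabla\Lambda|+\theta(|\nabla\Gamma|+|\Lambda|)$. Thus (11) yields

$$\|\mathcal D(\Gamma\circ S)-\mathcal D\Gamma\|\lesssim\|\Lambda\|+\|\nabla\Lambda\|+\theta\big(\|\mathcal D\Gamma\|+\|\nabla\Gamma\|\big)\lesssim\delta .$$

Removing the factor $(I+H)^{-\top}$ costs a further $(\theta+\eta)\vartheta\lesssim\delta$. Altogether,

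$$\big\|-\lambda\nabla\log\pi_u(U_u)-(\mathcal D\Gamma-b)\big\|\lesssim\delta. \tag{12}$$

**The velocity.** Since $q_k-b_k=\mathcal D\Gamma-b$,

$$w-(\mathcal D\Gamma-b)=-r_k+(\tilde y-y)-(b_k\circ S-b_k).$$

For SGD, $\tilde y=y$. For anchored estimators, $|\tilde y-y|\lesssim\theta(|\mathcal D\Gamma|+|r_k|)$. The last term is at most $C|\Lambda|$. Hence

$$\|w-(\mathcal D\Gamma-b)\|\lesssim\delta+\|r_k\|. \tag{13}$$

### B.6 Putting things together

The terms $\mathcal D\Gamma-b$ in (12) and (13) cancel in $\mathcal R_u$. With (6) and (11), we obtain

$$\frac1N\,\mathbb E|\mathcal R_u|^2\lesssim\delta^2+\frac{\theta^2}{B(K-k)}.$$

If $K-k>J$, the second term is $\lesssim\delta^2$. Its integral over the remaining steps is at most $\eta\theta^2(1+\log J)/B\lesssim\delta^2$. Integrating (9) over all $K$ steps and averaging over $\omega$ gives

$$\Delta_K-\frac{C_0}N\le e^{-\lambda\alpha\eta K/3}\Delta_0+C\log^{c_0}(1/\eta)\,\frac{\delta^2}{\alpha}.\qquad∎$$

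## C Proof of Theorem 2 and Corollary 2

We test against the linearized backward equation, as in the fluctuation analyses of Chen et al. (2020) and Delarue and Tse (2021). Theorem 1 controls the nonlinear remainder. The constant $c'$ may decrease from line to line.

### C.1 The linearized semigroup

The drift of $\mathcal L$ is $-\lambda_1x$ plus a field that is bounded together with all its derivatives. In particular, it is Lipschitz and strictly contractive at large distances. For such drifts, Eberle (2016) gives

$$\|\nabla P_s\psi\|_\infty\le C'e^{-c's}\|\nabla\psi\|_\infty .$$

Iterating the formula of Elworthy and Li (1994) gives $\|\nabla^qP_1\psi\|_\infty\le C'\|\nabla\psi\|_\infty$ for each fixed $q\ge1$. For $s\le1$, we can instead differentiate the stochastic flow. Thus $\|\nabla^qP_s\psi\|_\infty\le C'e^{-c's}$ for $\psi=\varphi$ and for $\psi=h_j$.

The function $\varphi_s$ solves the linear Volterra equation

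$$\varphi_s=P_s\varphi-\frac1n\sum_j\ell_j''(f_j^*)\int_0^s\langle\nabla h_j,\nabla\varphi_v\rangle_*\,P_{s-v}h_j\,dv .$$

The LSI gives $-\mathcal L$ a spectral gap of at least $\lambda\alpha$. Since $\ell_j''\ge0$,

$$\frac12\frac d{ds}\|\nabla\varphi_s\|_*^2=-\frac1\lambda\|\mathcal L\varphi_s\|_*^2-\frac1n\sum_j\ell_j''(f_j^*)\langle\nabla h_j,\nabla\varphi_s\rangle_*^2\le-\lambda\alpha\|\nabla\varphi_s\|_*^2. \tag{14}$$

Inserting this decay into the Volterra equation gives, for each fixed $q\ge1$,

$$\|\nabla^q\varphi_s\|_\infty\le C'e^{-c's}. \tag{15}$$

On $L^2(\mu^*)$ modulo constants, $\mathcal A=(I+\mathcal K)\mathcal L$, where

$$\mathcal K\psi=\frac1{\lambda n}\sum_j\ell_j''(f_j^*)\,\mathrm{Cov}_{\mu^*}(h_j,\psi)\,h_j$$

is positive semidefinite. On this space, $\frac d{ds}\langle\varphi_s,(I+\mathcal K)^{-1}\varphi_s\rangle_*=-2\lambda\|\nabla\varphi_s\|_*^2$. Hence

$$\int_0^\infty\|\nabla\varphi_s\|_*^2\,ds\le\frac{\mathrm{Var}_{\mu^*}(\varphi)}{2\lambda}.$$

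By (14) the integrand decreases, so its left Riemann sum exceeds the integral by at most $\eta\|\nabla\varphi\|_*^2$. Independence and Cauchy–Schwarz now give the stated bound on $\mathbb ES_K^2$.

### C.2 Expansion of the error

Put $\varepsilon_k^2=\eta\log^{c_0}(1/\eta)+1/N+e^{-\lambda\alpha\eta k/3}$. For $|\psi|\le1$, Hoeffding's inequality gives $\mathbb E\exp(cN(\mu_x(\psi)-\mu^*(\psi))^2)\le2$ under $\mu^{*\otimes N}$, with $c$ absolute. The variational formula for relative entropy, Lemma 1 and Theorem 1 then give

$$\mathbb E\,(\mu_k(\psi)-\mu^*(\psi))^2\le C'\varepsilon_k^2. \tag{16}$$

Fix $k<K$. Put $\psi=\varphi_{(K-1-k)\eta}$ and $\kappa_k=e^{-c'(K-k)\eta}$, and define

$$Q_k=(\mu_k-\mu^*)(\varphi_{(K-k)\eta}),\qquad y_k=\frac1N\sum_i\nabla\psi(X_k^i)\cdot\zeta_k^i .$$

Let $d_k$ be $\mu_{k+1}(\psi)$ minus its expectation over $\xi_k$. The $d_k$ are martingale differences. Since the $\xi_k^i$ are independent, $\mathbb Ed_k^2\le C'\eta\kappa_k^2/N$.

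Expand $\psi$ to fourth order and use (15) and the moment bounds of Appendix A. With errors measured in $L^1$,

$$\begin{aligned}\mu_{k+1}(\psi)-\mu_k(\psi)={}&\eta\,\mu_k(\mathcal L\psi)-\frac\eta n\sum_j\big(\ell_j'(f_j(\mu_k))-\ell_j'(f_j^*)\big)\,\mu_k(\nabla h_j\cdot\nabla\psi)\\&+\eta y_k+d_k+O(\eta^2\kappa_k).\end{aligned}$$

Because $\mu^*(\mathcal L\psi)=0$, the first line on the right equals $\eta(\mu_k-\mu^*)(\mathcal A\psi)$ up to terms quadratic in $\mu_k-\mu^*$. By (16), those terms are $O(\eta\kappa_k\varepsilon_k^2)$ in $L^1$. Also,

$$\varphi_{(K-k)\eta}=\psi+\eta\mathcal A\psi+O\big(\eta^2\kappa_k(1+|x|^2)\big).$$

Hence $Q_{k+1}-Q_k=\eta y_k+d_k+O(\eta\kappa_k\varepsilon_k^2)$. Summing over $k$, and using $\mathbb E|Q_0|\le C'\kappa_0$, we get

$$\mathbb E\Big|Q_K-\eta\sum_ky_k\Big|\le C'\big(\eta\log^{c_0}(1/\eta)+N^{-1/2}+e^{-c'\eta K}\big). \tag{17}$$

### C.3 Identification of the coherent noise

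Fix $j$, and fix $a$ with $c_{k,a}\ne0$. Then $s=(k-a)\eta\le1$. We claim that, in $L^2$,

$$\frac1N\sum_i\nabla\psi(X_k^i)\cdot\ell_j'(f_j(\mu_a))\nabla h_j(X_a^i)=\ell_j'(f_j^*)\langle\nabla\psi,P_s\nabla h_j\rangle_*+O(\kappa_k\varepsilon_k). \tag{18}$$

First replace $f_j(\mu_a)$ by $f_j^*$, using (16).

Next, let $Y^i$ be the $\mathcal L$-diffusion started at $X_a^i$ and driven by the Brownian motion of particle $i$. The two processes differ through the Euler error, the martingale $\eta\sum_l\zeta_l^i$, and the deviations $f_j(\mu_l)-f_j^*$. The first two are $O(\sqrt\eta)$ in $L^2$, and (16) bounds the third. Gronwall's inequality gives $\mathbb E|X_k^i-Y_s^i|^2\le C'\varepsilon_k^2$. So we may replace $X_k^i$ by $Y_s^i$.

Given $X_a$, the $Y^i$ are independent. The average of $\nabla\psi(Y_s^i)\cdot\nabla h_j(X_a^i)$ is therefore within $C'\kappa_k/\sqrt N$ of $\mu_a(\nabla h_j\cdot P_s\nabla\psi)$. Applying (16) once more, and then reversibility, proves (18).

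The batch $I_k$ is independent of every quantity in (18). Summing (18) with the weights that define $\zeta_k$ shows that

$$y_k-\langle\nabla\psi,\bar\zeta_k\rangle_*=O(\kappa_k\varepsilon_k)\quad\text{in }L^2 .$$

These errors are martingale differences in $k$. Hence

$$\mathbb E\Big(\eta\sum_ky_k-S_K\Big)^2\le C'\eta^2\sum_k\kappa_k^2\varepsilon_k^2\le C'\eta\big(\eta\log^{c_0}(1/\eta)+N^{-1}+e^{-c'\eta K}\big).$$

Together with (17), this proves Theorem 2. ∎

### C.4 Proof of Corollary 2

For $k\ge pm$, the field $\bar\zeta_k$ is the error at $s=0$ of interpolating $s\mapsto P_sg_k^*$ at the nodes $s_i=(k-a(k)+im)\eta$. These satisfy $s_i\le(i+1)m\eta$. The Lagrange remainder formula and contractivity of $P_s$ give

$$\|\bar\zeta_k\|_*\le\frac{\prod_is_i}{p!}\,\|\mathcal L^pg_k^*\|_*\le(m\eta)^p\,\|\mathcal L^pg_k^*\|_* .$$

Moreover, $\mathbb E\|\mathcal L^pg_k^*\|_*^2\le C'/B$. By (14), the steps $k<pm$ contribute at most $C'e^{-c'\eta K}$ to $S_K$. The other steps contribute at most $C'(m\eta)^p\sqrt{\eta/B}$ in $L^2$. Theorem 2 gives the error bound.

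For the complexity, take $1/\eta=\tilde\Theta(n+n(n\epsilon)^{-1/(2p+1)}+\epsilon^{-1/2})$ and $K=\tilde\Theta(1/\eta)$. ∎

## D Proof of Theorem 3

Take $h_j(x)=\cos x_1$ and $\ell_j(f)=(-1)^jf$, with initial law $\mathcal N((0,1),I_2)$. The losses cancel, so $\mu^*=\mathcal N(0,I_2)$ and $\alpha=1$. Given $\omega$, the particles are i.i.d. Thus $\Delta_K$ is the expected relative entropy of the conditional law of one particle with respect to $\mu^*$.

The first coordinate of that particle follows

$$x_{k+1}=(1-\eta)x_k+\eta\sigma_ky_k+\sqrt{2\eta}\,\xi_k .$$

Here $\sigma_k$ is the batch mean of $(-1)^j$, so $\mathbb E\sigma_k=0$ and $\mathbb E\sigma_k^2=\Xi$. For SGD, $y_k=\sin x_k$. For SVRG, $y_k=\sin x_k-\sin x_{a(k)}$.

Let $G_k$ be the same recursion without the middle term. Then $|x_k-G_k|\le2$ and $\mathbb E(x_k-G_k)^2\le4\eta$. In particular, $v_k=\mathbb E[x_k^2\mid\omega]$ is bounded by an absolute constant.

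The second coordinate has mean $(1-\eta)^K$. Gaussians maximize entropy for given first and second moments, so

$$\Delta_K\ge\tfrac12(1-\eta)^{2K}+\tfrac12\,\mathbb E[v_K-1-\log v_K]\ge c\,\big(e^{-3\eta K}+\mathbb E(v_K-1)^2\big).$$

This proves the bound when $K\eta<1$. Assume from now on that $K\eta\ge1$.

Put $\beta_k=\mathbb E[x_ky_k\mid\omega]$, which depends only on the batches before step $k$. Then

$$v_{k+1}-1=(1-\eta)^2(v_k-1)+\eta^2\big(1+\sigma_k^2\,\mathbb E[y_k^2\mid\omega]\big)+2\eta(1-\eta)\sigma_k\beta_k .$$

Since $v_0=1$, we can write $v_K-1=D_K+\mathcal M_K$. Here $\eta/3\le D_K\le5\eta$, and $\mathcal M_K$ is centered with

$$\mathbb E\mathcal M_K^2=4\eta^2(1-\eta)^2\,\Xi\sum_{k<K}(1-\eta)^{4(K-1-k)}\,\mathbb E\beta_k^2 .$$

Replacing $x$ by $G$ changes $\beta_k$ by $O(\sqrt\eta)$ in $L^2$. Each $G_a$ is a centered Gaussian with variance in $[1,1+\eta]$, so

$$\mathbb E[G_k\sin G_a]=e^{-1/2}(1-\eta)^{k-a}+O(\eta).$$

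Up to $O(\sqrt\eta)$ in $L^2$, it follows that $\beta_k=e^{-1/2}$ for SGD, and $\beta_k=e^{-1/2}\big(1-(1-\eta)^{k-a(k)}\big)$ for SVRG.

Keep only the last $\lceil1/\eta\rceil$ steps in the sum. Their weights are bounded below. Over these steps, the mean of $\min(1,(k-a(k))\eta)^2$ is at least $c\theta_0^2$. Hence

$$\|\mathcal M_K\|_{L^2}\ge c\,\theta_0\sqrt{\Xi\eta}-O(\eta).$$

We have both $\|v_K-1\|_{L^2}\ge\mathbb ED_K\ge\eta/3$ and $\|v_K-1\|_{L^2}\ge\|\mathcal M_K\|_{L^2}-5\eta$. A convex combination of the two gives $\|v_K-1\|_{L^2}\ge c(\eta+\theta_0\sqrt{\Xi\eta})$. This proves the error bound.

**Complexity.** Here $\gtrsim$ hides only absolute constants. If $\Delta_K\le\epsilon$ with $\epsilon$ small, then $K\ge1/\eta\gtrsim\epsilon^{-1/2}$. For SGD with replacement, the cost is $BK\ge B/\eta\gtrsim1/\epsilon$.

For SVRG, the cost is $T\gtrsim\max(n,BK,nK/m)$, so $T\gtrsim n+\epsilon^{-1/2}$. If $m=1$ or $B>n/2$, then $T\gtrsim n\epsilon^{-1/2}$, which suffices. Otherwise $\Xi\ge1/(2B)$, and there are two cases.

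- If $m\eta\ge1$, then $T\gtrsim\max(n,1/\epsilon)\ge n^{2/3}\epsilon^{-1/3}$.
- If $m\eta<1$, then $\epsilon\gtrsim m^2\eta^3/B$, and

$$T^3\gtrsim\frac B\eta\Big(\frac n{m\eta}\Big)^2\gtrsim\frac{n^2}\epsilon .\qquad∎$$
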